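\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\kmax}{\kappa_{\max}}
\newcommand{\eqDelay}{\hat{\ell}_0}
\newcommand{\RNE}{R^{\mathrm{NE}}}
\newcommand{\RANE}{R^{\mathrm{ANE}}}
\newcommand{\head}[1]{\medskip\noindent\textbf{#1}}

\title{The Value of Altruistic Autonomy:\\ How Much More Traffic Can Shared Roads Carry?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A jammed road carries less traffic than it could in free-flow, so selfish drivers waste capacity as well as time. B\i y\i k, Lazar, Pedarsani and Sadigh showed that on parallel roads, autonomous users who accept arbitrarily small detours can reduce total latency by an unbounded factor. That measure cannot tell one altruism profile from another. We ask instead by what factor a profile can increase the demand served at equilibrium, and we determine this factor exactly for every profile, autonomy level and bound on the platooning gain. It is also the smallest factor by which demand must be cut to guarantee that the best selfish equilibrium costs no more than the best altruistic one. When headways are equal, the factor is $\Lambda=\min_\kappa(1+\ln\kappa)/F(\kappa)$, where $F$ is the distribution function of tolerated latency ratios. Platooning can raise the logarithm to a linear function. We find the least altruistic profile that achieves a given factor, and deduce that a mean detour of $\varepsilon$ is worth up to $\sqrt{2\varepsilon}+O(\varepsilon)$ in extra demand if users take turns, against $O(\varepsilon)$ if they do not. Finally, every network whose free-flow latencies lie within a ratio $\Delta$ can serve a fraction $1/(1+c^*\ln\Delta/\Lambda)$ of its human-driven capacity, where $c^*=1.298\ldots$ is the best possible constant.
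\end{abstract}

\section{Introduction}

A planner who routes autonomous vehicles can ask some passengers to take a slower road so that a faster one stays clear. This matters because congestion destroys capacity. Selfish drivers move to a second road only after the first is jammed enough to be equally slow, and by then the first road carries less than it did before.

B\i y\i k, Lazar, Pedarsani and Sadigh~\cite{source} formalized this idea as \emph{altruistic autonomy}. They describe the users by an \emph{altruism profile}, which is the distribution of the latency ratios that users accept, and they compute the best selfish and altruistic equilibria on parallel roads. They also show that the ratio of the two costs is unbounded, however slight the altruism. In their example the demand exactly fills two roads, and the selfish overflow is sent to a very long third road. The example therefore does not tell a city whether to invest in incentives or in lanes, or whose altruism to buy. We ask: \emph{How much additional demand is a given altruism profile worth?}

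The answer is finite and can be found exactly. In the networks that gain most from altruism, each new road just replaces the capacity that selfish drivers destroy before they are willing to use it. We describe these networks by an integral equation and prove a comparison principle which shows that no other network gains more. Our contributions are as follows:
\begin{itemize}[nosep]
\item We determine the value of every altruism profile in mixed autonomy. The same number is the tight factor in a bicriteria bound between selfish and altruistic equilibria (Theorem~\ref{thm:value}).
\item We give closed forms. A common altruism level $\kappa_0$ is worth $1+\ln\kappa_0$ when headways are equal, and up to $\kappa_0$ with platooning, until the share of human drivers becomes the limit (Theorem~\ref{thm:closed}).
\item We find the least altruistic profile of each value, which yields a square-root law (Theorem~\ref{thm:least}).
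\item We show that the closed-form value also governs the fraction of capacity that is usable on \emph{every} network (Theorem~\ref{thm:guarantee}), and that the logarithmic law persists for realistic fundamental diagrams (Theorem~\ref{thm:real}).\footnote{Complete proofs are in Section~\ref{sct:supp}.}
\end{itemize}

\head{Related work.}
Krichene et al.~\cite{krichene} introduced routing games on parallel roads in which congestion lowers flow. For one vehicle type they characterize the best equilibrium and the largest demand that admits one, and they study the price of stability and Stackelberg routing. The model of~\cite{source} adds a second vehicle type and limits on detours. Later work adds prices~\cite{incentivizing} and dynamics~\cite{dynamic}. Toso et al.~\cite{toso} show, in a related model, that selfish routing may fail to transfer a feasible demand. Oosterwijk et al.~\cite{oosterwijk} bound the throughput lost by Nash flows over time, where queues do not reduce outflow. To our knowledge, no earlier work bounds the gain in demand in terms of an altruism profile.

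More is known when latency is nondecreasing in flow. Roughgarden and Tardos~\cite{rt} proved that an equilibrium costs no more than an optimal routing of twice the demand, and we borrow this form of comparison. Lazar et al.~\cite{lcp} give mixed-autonomy bounds in terms of the asymmetry between vehicle types, a parameter we also use. Altruistic equilibria are a form of approximate equilibria, whose costs are studied in~\cite{cks} and, for heterogeneous users, in~\cite{kleer}. Closest in aim is the work of Cheng and Jiang~\cite{cheng}. For polynomial latencies and fixed demand, they show that a uniform tolerance $\varepsilon$ can lower cost by a fraction of order $\varepsilon$ on series-parallel networks of fixed depth, and of order $\sqrt\varepsilon$ on general networks. These results rely on monotone latencies, and the example of~\cite{source} rules out an analogue of the last one here. Our square root has a different source: it occurs on parallel roads and comes from unequal tolerances. Averages of detours also appear in work on fairness~\cite{su} and on randomized fleet routing~\cite{jamroz}.

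Our extremal networks are in the spirit of the equal-revenue instances behind the logarithmic loss of fixed pricing~\cite{ghw}. The proof of Theorem~\ref{thm:guarantee} uses a covering argument of the kind familiar from one-sided maximal inequalities.

\section{Model and Problem Statement}

\noindent\textbf{Traffic Flow on Mixed-Autonomy Roads.}
We use the model of~\cite{source}. Road $i$ has length $d_i$, free-flow speed $v_i$ and jam density $\rho_i^{\max}$. Vehicles have length $L$. Human-driven and autonomous vehicles keep headways $h_i\ge\bar h_i$. With human flow $x$ and autonomous flow $y$, the critical density is
$\rho_i^{\mathrm{crit}}=(x+y)/\big((h_i+L)x+(\bar h_i+L)y\big)$,
and $x+y$ may not exceed $v_i\rho_i^{\mathrm{crit}}$. The latency is $a_i=d_i/v_i$ in free-flow, and in congestion it is
\[
d_i\Big(\frac{\rho_i^{\max}}{x+y}+\frac{\rho_i^{\mathrm{crit}}-\rho_i^{\max}}{v_i\rho_i^{\mathrm{crit}}}\Big).
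\]
An empty road is in free-flow.

It is convenient to rewrite this. Put $J_i=d_i\rho_i^{\max}$, $\theta_i=\rho_i^{\max}(h_i+L)-1$ and $\bar\theta_i=\rho_i^{\max}(\bar h_i+L)-1$. Critical densities lie below the jam density, so $\theta_i\ge\bar\theta_i>0$. Define the \emph{load}
\[
U_i(x,y,\ell)=x(\ell+\theta_ia_i)+y(\ell+\bar\theta_ia_i).
\]
Substitution shows that road $i$ can carry $(x,y)$ at latency $\ell$ exactly when
\begin{equation}\label{eq:road}
\ell\ge a_i\quad\text{and}\quad U_i(x,y,\ell)\le J_i,\quad\text{with } U_i(x,y,\ell)=J_i\text{ if }\ell>a_i .
\end{equation}
Every choice of $a_i,J_i>0$ and $\theta_i\ge\bar\theta_i>0$ comes from some road. A network has \emph{asymmetry at most $\Gamma$} if $(h_i+L)/(\bar h_i+L)=(1+\theta_i)/(1+\bar\theta_i)\le\Gamma$ for all $i$. In other words, platooning multiplies the capacity of each road by at most $\Gamma$. We write $k=\Gamma-1$.

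\head{Selfish and Altruistic Equilibria.}
A network consists of $N$ parallel roads with $a_1<\dots<a_N$. Fix an autonomy level $\alpha\in(0,1]$ and let $p=1-\alpha$. \emph{Demand $r$} means human flow $pr$ and autonomous flow $\alpha r$. A routing splits the demand into flows $(x_i,y_i)$ with latencies $\ell_i$ that satisfy~\eqref{eq:road}. Its cost is $\sum_i(x_i+y_i)\ell_i$. Let $\eqDelay=\min_i\ell_i$. The routing is a \emph{Nash Equilibrium (NE)} if all traffic has latency $\eqDelay$.

A user of altruism level $\kappa\ge1$ accepts any latency up to $\kappa\eqDelay$. An \emph{altruism profile} $\varphi$ gives the fraction $\varphi(\kappa)$ of autonomous users whose level is at most $\kappa$. We allow any distribution function on $[1,\infty)$ with $\varphi(\kmax)=1$ for some finite $\kmax$.\footnote{In~\cite{source} there are finitely many levels and $\varphi$ is left-continuous. The right-continuous version defines the same equilibria.} The routing is an \emph{Altruistic Nash Equilibrium (ANE)} if
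\begin{enumerate}[nosep]
\item all human flow has latency $\eqDelay$, and
\item for each $\kappa\ge1$, autonomous flow at least $\varphi(\kappa)\alpha r$ has latency at most $\kappa\eqDelay$.
\end{enumerate}
Counting human drivers at level $1$, the levels of all users have distribution function
\[
F(\kappa)=p+\alpha\varphi(\kappa).
\]
We write $C^{\mathrm{BNE}}(r)$ and $C^{\mathrm{BANE}}(r)$ for the least cost of an NE and of an ANE of demand $r$, or $\infty$ if there is none. Throughout, $1/0=\infty$ and $t_+=\max\{t,0\}$.

\head{Demonstrative Example.}
Take three roads with free-flow latencies of $25$, $30$ and $35$ minutes, as in the Los Angeles example of~\cite{source}. Give them capacities $1$, $\frac16$ and $\frac17$, and let all traffic be autonomous. Suppose the $\bar\theta_i$ are negligible, so that a road of capacity $c$ carries $ca_i/\ell$ when jammed to latency $\ell$.

Selfish users enter the second road when the first takes $30$ minutes. The two roads then carry at most $\frac{25}{30}+\frac16=1$. With the third road in use, the total is at most $\frac{25}{35}+\frac5{35}+\frac17=1$. Thus the two extra roads add nothing. Users of level $1.4$ can fill all three roads in free-flow, which serves $31\%$ more demand. Most of their altruism goes unused, since their mean latency is only $7\%$ above the quickest.

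\head{Objective.}
Let $\RNE$ and $\RANE$ be the suprema of the demands for which a network has an NE and an ANE, respectively.

\begin{definition}
The \textbf{\emph{value}} $V_\Gamma(\varphi)$ of an altruism profile is the supremum of $\RANE/\RNE$ over all networks with asymmetry at most $\Gamma$.
\end{definition}

Multiplying every $J_i$ by a constant scales all flows by that constant. So the value is also the factor by which all roads must be widened to guarantee that selfish users can match the throughput of altruistic ones.

\section{Main Results}

\noindent\textbf{The Value of a Profile.}
For $\pi\ge0$ and $u\in[0,1]$, let $w_\pi(u)=\max\{u,\ \pi u/(1+ku)\}$. If $1\le\pi\le\Gamma$, then $w_\pi$ is a continuous distribution function on $[0,1]$. For $\lambda\ge1$, let $M_\lambda$ be the unique continuous solution of
\begin{equation}\label{eq:bellman}
M_\lambda(\ell)=\max_{1\le\pi\le\Gamma}\Big\{\alpha+\pi p\Big(1-\frac\lambda\ell\Big)+\int_{1/\ell}^1M_\lambda(\ell u)\,dw_\pi(u)\Big\},\qquad \ell\ge1 .
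\end{equation}
The right side is a contraction on every bounded interval, so $M_\lambda$ can be computed by iteration (Lemma~\ref{lma:equation}).

The equation continues the example above. Start with a road of latency $1$ that holds human flow $\lambda p$. Add platoon-friendly roads in order of latency, each just large enough to keep the selfish throughput at $1$. Then $M_\lambda(\ell)$ is the autonomous capacity added up to latency $\ell$. The variable $\pi$ is the shadow price of a human-driven vehicle relative to an autonomous one.

\begin{theorem}\label{thm:value}
The value $V=V_\Gamma(\varphi)$ is the largest $\lambda\ge1$ such that
\begin{equation}\label{eq:admissible}
\lambda\alpha\varphi(\kappa)\le M_\lambda(\kappa)\qquad\text{for all }\kappa\ge1 .
\end{equation}
Further:
\begin{enumerate}[nosep]
\item on every network with asymmetry at most $\Gamma$, and for every demand $r$,
\[
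C^{\mathrm{BNE}}(r/V)\le C^{\mathrm{BANE}}(r);
\]
\item if $1\le\lambda<V$, then the ratio $C^{\mathrm{BNE}}(r/\lambda)/C^{\mathrm{BANE}}(r)$ is unbounded over these networks, even when both costs are finite.
\end{enumerate}
\end{theorem}

The worst cost ratio therefore falls from infinity to at most one exactly at the factor $V$.

\begin{remark}
This locates the unbounded improvement found in~\cite{source}. By Lemma~\ref{lma:fit}, the best selfish latency is a nondecreasing step function on $(0,\RNE]$ with at most $N-1$ jumps. If it is the same at $r/V$ and at $r$, then part~1 gives $C^{\mathrm{BNE}}(r)\le V\,C^{\mathrm{BANE}}(r)$. A larger improvement is possible only for demands within a factor $V$ above one of the jumps.
\end{remark}

\head{Closed Forms and the Effect of Platooning.}
Define
\[
\Lambda(\varphi)=\min_{\kappa\ge1}\frac{1+\ln\kappa}{F(\kappa)},\qquad
\Lambda_\infty(\varphi)=\min_{\kappa\ge1}\ \max\Big\{\kappa,\ \frac{1+\ln\kappa}{F(\kappa)}\Big\}.
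\]

\begin{theorem}\label{thm:closed}
Every profile satisfies $\Lambda(\varphi)\le V_\Gamma(\varphi)\le\Lambda_\infty(\varphi)$. Further:
\begin{enumerate}[nosep]
\item if $\Gamma=1$ or $\alpha=1$, then $V_\Gamma(\varphi)=\Lambda(\varphi)$;
\item if $\alpha<1$, then $V_\Gamma(\varphi)\to\Lambda_\infty(\varphi)$ as $\Gamma\to\infty$;
\item if all autonomous users have level $\kappa_0$, then $V_\Gamma(\varphi)=\lambda$ whenever $\lambda\in[1,\kappa_0]$ satisfies
\[
\lambda=1+\ln\kappa_0+\frac{kp}{2\lambda}\Big(1-\frac{\lambda^2}{\kappa_0^2}\Big)
\quad\text{and}\quad
p\Big(1-\frac\lambda{\kappa_0}\Big)(\kappa_0+k)\le1-\lambda p .
\]
\end{enumerate}
\end{theorem}

For a uniform level $\kappa_0$, the two bounds are
\[
\Lambda=\min\{1/p,\ 1+\ln\kappa_0\},\qquad\Lambda_\infty=\min\{1/p,\ \kappa_0\}.
\]
The gap between them is an effect of mixed autonomy. When selfish users jam the quickest road, they displace human drivers onto longer roads whose capacity depends on platooning. Altruism prevents this, so it can be worth more in mixed traffic than in fully autonomous traffic.

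\head{The Least Altruism of a Given Value.}
Altruism may have to be paid for, for instance through cheaper rides. One measure of its amount is the \emph{mean detour}
$\varepsilon(\varphi)=\int_1^\infty(1-F(\kappa))\,d\kappa$,
which is the average of $\kappa-1$ over all users. It turns out that one profile is cheapest however altruism is priced, provided that higher levels cost more.

\begin{theorem}\label{thm:least}
Let $\lambda\ge1$ with $\lambda p\le1$. Then $\varphi_\lambda=\min\{1,M_\lambda/(\lambda\alpha)\}$ is an altruism profile, and $V_\Gamma(\varphi)\ge\lambda$ if and only if $\varphi\le\varphi_\lambda$ everywhere. With $\delta=\lambda-1-\ln\lambda$,
\[
\delta\le\varepsilon(\varphi_\lambda)\le e^\delta-1,
\]
with equality on the right if $\Gamma=1$ or $\alpha=1$. Consequently, for fixed $\alpha$ and uniformly in $\Gamma$,
\[
\sup\{V_\Gamma(\varphi):\varepsilon(\varphi)\le\varepsilon\}=1+\sqrt{2\varepsilon}+O(\varepsilon)\qquad(\varepsilon\to0),
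\]
whereas the uniform profile with mean detour $\varepsilon$ has value at most $1+\varepsilon/\alpha$.
\end{theorem}

The unequal burden of $\varphi_\lambda$ need not fall on the same people every day. If each autonomous user draws a new level from $\varphi_\lambda$ for each trip, the daily flows are unchanged, and each such user has an expected relative detour of at most $\varepsilon(\varphi_\lambda)/\alpha$. A promise about average detours can thus be worth far more than the same promise about every trip.

\head{A Guarantee on Every Network.}
The value describes the networks that gain most from altruism. The same quantity $\Lambda$ also describes how much capacity is usable in the worst case. Let $\Delta=a_N/a_1$, and let $Z=\sum_iv_i/(h_i+L)$ be the total capacity at human headways. No routing, at equilibrium or not, serves more than $\Gamma Z$. Put
\[
c^*=\max_{u>0}\frac{(1+u)(1-e^{-u})}{u}=1.298\ldots
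\]

\begin{theorem}\label{thm:guarantee}
On every network, every demand
\[
r\le\frac{Z}{1+c^*\ln\Delta/\Lambda(\varphi)}
\]
has an ANE. No smaller constant than $c^*$ works for all profiles and autonomy levels. Moreover, for each profile and each $\Delta>1$, the supremum of $Z/\RANE$ over networks with $\Gamma=1$ and $a_N/a_1=\Delta$ is at least $(1+\ln\Delta)/\Lambda(\varphi)$.
\end{theorem}

For equal headways, this determines the worst-case usable fraction of capacity for every profile, up to a factor that tends to $c^*$ as $\Delta\to\infty$.

\head{Realistic Fundamental Diagrams.}
The parameter $\bar\theta_i$ is the ratio of the free-flow speed to the backward wave speed in autonomous traffic. It is close to zero in our extremal networks but not on real roads. Keeping it away from zero preserves the logarithmic law and changes its coefficient.

\begin{theorem}\label{thm:real}
Let $\Gamma=1$ or $\alpha=1$. Fix $\theta>0$ and put $\mu=(1+\theta)\ln(1+\theta)/\theta$. The supremum $V^\theta$ of $\RANE/\RNE$ over networks with asymmetry at most $\Gamma$ and all $\bar\theta_i\ge\theta$ satisfies
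\[
\min_{\kappa\ge1}\frac{1+\mu^{-1}\ln\kappa}{F(\kappa)}\ \le\ V^\theta\ \le\ \min_{\kappa\ge1}\frac{1+\mu^{-1}\ln\kappa+(1-\mu^{-1})(1-\kappa^{-1})}{F(\kappa)} .
\]
\end{theorem}

\section{Numerical Examples}

\noindent\textbf{Value of uniform altruism.}
We evaluate our formulas at the parameters of the four-road experiment in~\cite{source}. There $\alpha=0.75$, and the largest platooning gain is $\Gamma=55/30$. The first three rows of Table~\ref{tab:values} come from Theorem~\ref{thm:closed}; the side condition in its third part holds in each column. On any parallel network with these parameters, selfish users on roads $23\%$ wider can match the throughput of users who accept $25\%$ detours. At this platooning gain, $1+\ln\kappa_0$ is already a close approximation.

\begin{table}[ht]
\centering
\caption{Value of Altruism at Autonomy Level $0.75$}\label{tab:values}
\begin{tabular}{@{}lcccc@{}}
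\toprule
$\kappa_0$ & $1.02$ & $1.25$ & $1.5$ & $2.5$\\
\midrule
Uniform level $\kappa_0$, $\Gamma=1$ & $1.020$ & $1.223$ & $1.405$ & $1.916$\\
Uniform level $\kappa_0$, $\Gamma=11/6$ & $1.020$ & $1.226$ & $1.414$ & $1.938$\\
Uniform level $\kappa_0$, $\Gamma\to\infty$ & $1.020$ & $1.250$ & $1.500$ & $2.500$\\
Best profile with mean level $\kappa_0$, $\Gamma=1$ & $1.183$ & $1.706$ & $2.023$ & $2.774$\\
\bottomrule
\end{tabular}
\end{table}

\head{Effect of taking turns.}
The last row applies Theorem~\ref{thm:least} with $\varepsilon=\alpha(\kappa_0-1)$. If autonomous users accept $2\%$ on every trip, the gain is at most $2\%$. If they accept $2\%$ on average, it can reach $18\%$, and no single detour exceeds about $20\%$.

\head{Effect of the fundamental diagram.}
The roads simulated in~\cite{source} have $\bar\theta_i\ge1.7$, which gives $\mu\approx1.58$. For $\alpha=1$ and $\kappa_0=1.5$, Theorem~\ref{thm:real} places the largest gain over such roads between $1.25$ and $1.38$. Over all roads it is $1.405$.

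\section{Discussion}

\noindent\textbf{Summary.}
Measured in latency, slight altruism has unbounded benefit. Measured in demand, each altruism profile has a finite value, which we determined exactly. This value gives a tight bicriteria bound and identifies the cheapest way to distribute altruism. Its closed form for equal headways also controls the usable capacity of every parallel network.

\head{Limitations and Future Directions.}
Our results concern static, best-case equilibria on parallel roads, and we have not tested them in simulation. The value is a supremum over networks, so a particular network may gain much less. For mixed traffic with finite $\Gamma>1$, we have a closed form for $M_\lambda$ only on the range given in Lemma~\ref{lma:equation}. Theorem~\ref{thm:real} leaves a gap and does not cover mixed traffic with unequal headways. The exact value for a prescribed pair of fundamental diagrams remains open.

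\section{Supplementary Materials}\label{sct:supp}

We prove three lemmas and then the theorems in order.

\subsection{Supporting Lemmas}

Say that demand $r>0$ \emph{fits at $\ell$} if it can be split among the roads with $a_i\le\ell$ so that $U_i(x_i,y_i,\ell)\le J_i$ on each. An NE with latency $\ell$ is a fit at $\ell$. Loads increase with $\ell$, so a fit at $\ell$ is also a fit at the largest $a_m\le\ell$. The first lemma turns fits into equilibria. Its first part is a variant of the characterizations of best equilibria in~\cite{krichene,source}.

\begin{lemma}\label{lma:fit}
\leavevmode
\begin{enumerate}[nosep]
\item If demand $r$ fits at $\ell$, it has an NE with latency $a_m\le\ell$ for some $m$.
\item Let $\ell\ge a_1$ and $q_i=J_i/(\max\{\ell,a_i\}+\theta_ia_i)$. If $\sum_{a_i\le\kappa\ell}q_i\ge rF(\kappa)$ for all $\kappa\ge1$, then demand $r$ has an ANE.
\end{enumerate}
\end{lemma}

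\begin{proof}
1. Let $m$ be the least index such that the demand fits at $a_m$. Choose a fit at $a_m$ that minimizes $x_m+y_m$. This minimum is positive by the choice of $m$. Every road $i<m$ has load exactly $J_i$, since otherwise we could move some flow from road $m$ to road $i$. By~\eqref{eq:road}, these roads are congested with latency $a_m$. Road $m$ is in free-flow and the later roads are empty, so this is an NE.

2. Consider the splits of the demand in which
\begin{itemize}[nosep]
\item $U_i(x_i,y_i,\max\{\ell,a_i\})\le J_i$ for all $i$,
\item human drivers use only roads with $a_i\le\ell$, and
\item for each $\kappa\ge1$, roads with $a_i\le\kappa\ell$ carry autonomous flow at least $\varphi(\kappa)\alpha r$.
\end{itemize}
Filling the roads in order up to total flow $q_i$, human drivers first, gives such a split. The set of these splits is compact, so choose one with the least flow on roads with $a_i>\ell$. If that flow is zero, part~1 gives an NE, which is an ANE. Otherwise every road with $a_i\le\ell$ has load exactly $J_i$, since we could otherwise move autonomous flow to it. The latencies $\max\{\ell,a_i\}$ then satisfy~\eqref{eq:road} and give an ANE with $\eqDelay=\ell$.
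\end{proof}

Write $T_\lambda M$ for the right side of~\eqref{eq:bellman} with $M$ in place of $M_\lambda$. Call a function $M$ on $[1,\infty)$ \emph{cumulative} if it is nonnegative, nondecreasing and right-continuous. Its measure $dM$ includes an atom $M(1)$ at $1$. For cumulative $M$ and $1\le\pi\le\Gamma$, Fubini's theorem gives
$\int_{1/\ell}^1M(\ell u)\,dw_\pi(u)=\int_{[1,\ell]}(1-w_\pi(a/\ell))\,dM(a)$. Hence
\begin{equation}\label{eq:deficit}
\begin{aligned}
(T_\lambda M-M)(\ell)&=\max_{1\le\pi\le\Gamma}D_M(\ell,\pi),\quad\text{where}\\
D_M(\ell,\pi)&=\alpha+\pi p\Big(1-\frac\lambda\ell\Big)-\int_{[1,\ell]}w_\pi(a/\ell)\,dM(a).
\end{aligned}
\end{equation}

\begin{lemma}\label{lma:equation}
Equation~\eqref{eq:bellman} has a unique continuous solution for each $\lambda\ge1$. It has the following properties.
\begin{enumerate}[nosep]
\item $M_\lambda(1)=1-\lambda p$, and $M_\lambda(\ell)$ is continuous and nonincreasing in $\lambda$. If $\lambda p\le1$, then $M_\lambda$ is cumulative.
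\item If $M$ is cumulative and $M\le T_\lambda M$ on $[1,K]$, then $M\le M_\lambda$ on $[1,K]$. The same holds with both inequalities reversed.
\item If $\lambda p\le1$, then for all $\ell\ge1$,
\begin{equation}\label{eq:bounds}
\frac{kp}{2\lambda}\Big(1-\frac{\lambda^2}{\ell^2}\Big)_+\ \le\ M_\lambda(\ell)-(1-\lambda p+\ln\ell)\ \le\ kp\Big(\ln\frac\ell\lambda\Big)_+ .
\end{equation}
The left inequality is an equality whenever $p(1-\lambda/\ell)(\ell+k)\le1-\lambda p$.
\end{enumerate}
\end{lemma}

\begin{proof}
The density of $w_\pi$ is bounded by $\Gamma$, and at each $\pi$ it is continuous in $\pi$ for almost every $u$. So $T_\lambda$ preserves continuity. Since $w_\pi(u)\ge u$, the measure $dw_\pi$ gives $[1/\ell,1]$ mass at most $1-1/\ell$. For bounded measurable $M,M'$ on $[1,K]$, it follows that
\begin{equation}\label{eq:contraction}
\sup(T_\lambda M-T_\lambda M')_+\le(1-1/K)\sup(M-M')_+ .
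\end{equation}
Thus $T_\lambda$ is a contraction on $C[1,K]$. Its fixed points for different $K$ agree by uniqueness, and they define $M_\lambda$. Also, if $M\le T_\lambda M$ and $M'\ge T_\lambda M'$, then~\eqref{eq:contraction} forces $\sup(M-M')_+=0$. This comparison proves part~2.

For part~1, the maximum in~\eqref{eq:bellman} at $\ell=1$ is attained at $\pi=1$ and equals $1-\lambda p$. For $\lambda<\lambda'$ we have $0\le T_\lambda M-T_{\lambda'}M\le\Gamma(\lambda'-\lambda)$. The comparison and~\eqref{eq:contraction} then give $0\le M_\lambda-M_{\lambda'}\le K\Gamma(\lambda'-\lambda)$ on $[1,K]$. If $\lambda p\le1$, then $T_\lambda$ maps continuous cumulative functions to continuous cumulative functions. Indeed, each expression inside the maximum is nondecreasing in $\ell$, and the maximum at $\ell=1$ is $1-\lambda p\ge0$. Iterating from the zero function shows that $M_\lambda$ is cumulative.

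For part~3, let $M^-$ and $M^+$ be the claimed lower and upper bounds on $M_\lambda$. Both are cumulative. Put $b=p(1-\lambda/\ell)$, so that $\alpha+b=1-\lambda p/\ell$. Integration gives
\[
\frac1\ell\int_{[1,\ell]}a\,dM^-(a)=\alpha+b+\frac{kb_+}{\ell},\qquad
\frac1\ell\int_{[1,\ell]}a\,dM^+(a)=\alpha+b+kb_+ .
\]
If $\ell\le\lambda$, then $b\le0$, so $D_{M^\pm}(\ell,\pi)$ is nonincreasing in $\pi$ and vanishes at $\pi=1$. Hence $T_\lambda M^\pm=M^\pm$ on $[1,\lambda]$.

Now let $\ell>\lambda$. From $w_\pi(u)\ge u$ we get $D_{M^+}(\ell,\pi)\le(\pi-\Gamma)b\le0$. So $M^+\ge T_\lambda M^+$, and part~2 gives the upper bound. Next, the identity $w_\pi(u)=u+u(\pi-1-ku)_+/(1+ku)$ gives
\[
D_{M^-}(\ell,\pi)=\Big(\pi-1-\frac k\ell\Big)b-\int_{[1,\ell]}\frac{a\,(\pi-1-ka/\ell)_+}{\ell+ka}\,dM^-(a).
\]
This vanishes at $\pi=1+k/\ell\in[1,\Gamma]$. So $M^-\le T_\lambda M^-$, which gives the lower bound. Keeping only the atom at $a=1$ in the integral, we also have
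\[
D_{M^-}(\ell,\pi)\le\Big(\pi-1-\frac k\ell\Big)_+\Big(b-\frac{1-\lambda p}{\ell+k}\Big).
\]
The product $b(\ell+k)$ is nondecreasing in $\ell$. If it is at most $1-\lambda p$ at $\ell$, then $T_\lambda M^-=M^-$ on all of $[1,\ell]$, and so $M^-=M_\lambda$ there.
\end{proof}

The last lemma reuses the road space occupied by an altruistic routing to build a selfish one.

\begin{lemma}\label{lma:reuse}
Consider an ANE of demand $\lambda\ge1$, with $\eqDelay=1$ and cost $C$, on a network with asymmetry at most $\Gamma$. Let $M(t)$ be its autonomous flow with latency at most $t$. If $M(\ell)\ge(T_\lambda M)(\ell)$ for some $\ell\ge1$, then demand $1$ fits at $\ell$, and $\ell\le C$.
\end{lemma}

\begin{proof}
Fix a road with $\ell_i\le\ell$, so that also $a_i\le\ell$. Define two triangles in the nonnegative quadrant:
\[
P_i=\{(x,y):(x+y)\ell\le x_i\ell_i\},\qquad
\bar P_i=\{(x,y):x(\ell+k\ell_i)+y\ell\le y_i\ell_i\}.
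\]
We have $\ell+\bar\theta_ia_i\le\ell+\theta_ia_i\le(\ell/\ell_i)(\ell_i+\theta_ia_i)$. So a point of $P_i$ has load at most $x_i(\ell_i+\theta_ia_i)$ at latency $\ell$. Similarly,
\[
\ell+\bar\theta_ia_i\le\frac\ell{\ell_i}(\ell_i+\bar\theta_ia_i),\qquad
(\theta_i-\bar\theta_i)a_i\le k(1+\bar\theta_i)a_i\le k(\ell_i+\bar\theta_ia_i).
\]
So a point of $\bar P_i$ has load at most $y_i(\ell_i+\bar\theta_ia_i)$ at latency $\ell$. These two bounds add up to $U_i(x_i,y_i,\ell_i)\le J_i$. It is therefore enough to show that $(p,\alpha)$ lies in the Minkowski sum $P=\sum_{\ell_i\le\ell}(P_i+\bar P_i)$.

The set $P$ is compact, convex and closed downward in the quadrant. By separation, it contains $(p,\alpha)$ if $S(\pi)\ge\pi p+\alpha$ for all $\pi\ge0$, where $S(\pi)=\max_{(x,y)\in P}(\pi x+y)$. All human flow has latency $1$, so
\[
S(\pi)=\max\{\pi,1\}\frac{\lambda p}\ell+\int_{[1,\ell]}w_\pi(a/\ell)\,dM(a).
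\]
For $1\le\pi\le\Gamma$, the required inequality is the hypothesis, by~\eqref{eq:deficit}. For $\pi<1$ it follows from $S(\pi)=S(1)$. For $\pi>\Gamma$ it follows from $S(\pi)=(\pi/\Gamma)S(\Gamma)$. Hence demand $1$ fits at $\ell$.

Finally, $S(1)\ge1$ says that $\ell\le\lambda p+\int_{[1,\ell]}a\,dM(a)$, and the right side is at most $C$.
\end{proof}

\subsection{Proof of Theoretical Results}

\noindent\textbf{Proof of Theorem~\ref{thm:value}.}
Call $\lambda\ge1$ \emph{admissible} if it satisfies~\eqref{eq:admissible}. The case $\kappa=1$ shows that an admissible $\lambda$ has $\lambda p\le1$. It also has $\lambda\le\kmax$, since otherwise~\eqref{eq:bounds} would give $M_\lambda(\kmax)=1-\lambda p+\ln\kmax<\lambda\alpha$. The number $1$ is admissible because $M_1\ge M_1(1)=\alpha$. By Lemma~\ref{lma:equation}(1), the admissible numbers form a closed interval $[1,\lambda^*]$.

\smallskip\noindent\emph{Upper bound.}
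Take an ANE of demand $r$ and cost $C$, and let $\lambda>\lambda^*$. Rescale flow and time so that $r=\lambda$ and $\eqDelay=1$. Let $M$ be as in Lemma~\ref{lma:reuse}, so that $M\ge\lambda\alpha\varphi$.

Suppose that $M\le T_\lambda M$ on $[1,\kmax]$. Then Lemma~\ref{lma:equation}(2) gives~\eqref{eq:admissible} on this interval. In particular $\lambda p\le1$, so $M_\lambda$ is nondecreasing and~\eqref{eq:admissible} holds everywhere. This contradicts $\lambda>\lambda^*$. Hence $M(\ell)>(T_\lambda M)(\ell)$ for some $\ell$, and Lemma~\ref{lma:reuse} applies.

In the original units, demand $r/\lambda$ fits at some $a_m$ with $(r/\lambda)a_m\le C$. There are finitely many roads and fitting is a closed condition, so the same holds for $\lambda=\lambda^*$. Lemma~\ref{lma:fit}(1) now gives $C^{\mathrm{BNE}}(r/\lambda^*)\le C$. In particular $V\le\lambda^*$.

\smallskip\noindent\emph{Lower bound.}
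Let $\lambda=\lambda^*$ and $\sigma=1+\eta$ with $\eta>0$. Choose $n\ge0$ with $\sigma^{n+1}\ge\kmax$. Put $I_0=[1,\sigma]$ and $I_j=(\sigma^j,\sigma^{j+1}]$ for $j\ge1$, and let $c_j$ be the $dM_\lambda$-mass of $I_j$. Build the following roads, omitting any with $J=0$:
\begin{itemize}[nosep]
\item one road with $a=1/\sigma$, $\theta=\bar\theta=\eta$ and $J=\lambda p(1+\eta/\sigma)$;
\item for $j=0,\dots,n$, a road with $a=\sigma^j$, $\bar\theta=\eta$, $\theta=\Gamma\sigma-1$ and $J=\sigma^{j+1}c_j$.
\end{itemize}
This network has asymmetry at most $\Gamma$, and road $j$ has autonomous capacity $c_j$.

Put the human flow $\lambda p$ on the first road, congested to latency $1$. Fill roads $0,1,\dots$ in order with the autonomous flow $\lambda\alpha$, in free-flow. There is enough room because $M_\lambda(\kmax)\ge\lambda\alpha$. The autonomous flow with latency at most $\kappa$ is at least $\min\{\lambda\alpha,M_\lambda(\kappa)\}\ge\lambda\alpha\varphi(\kappa)$. So demand $\lambda$ has an ANE.

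Now suppose that demand $r$ fits at some $\ell\in\{\sigma^{-1},1,\dots,\sigma^n\}$. Put $\ell'=\sigma\ell$, and let $\pi$ attain the maximum in~\eqref{eq:bellman} at $\ell'$. Then $D_{M_\lambda}(\ell',\pi)=0$. On the first road, $(x+y)\ell\le\sigma\lambda p$, so
\[
\pi x+y\le\sigma^2\pi\lambda p/\ell' .
\]
On a road $j$ with $\sigma^j\le\ell$, we have $\theta\ge k$, and hence $x(\ell+k\sigma^j)+y\ell\le\sigma^{j+1}c_j$. Since $w_\pi$ is increasing and $w_\pi(u)/u$ is nonincreasing,
\[
\pi x+y\le\sigma c_jw_\pi(\sigma^j/\ell)\le\sigma^2c_jw_\pi(\sigma^j/\ell')\le\sigma^2\int_{I_j}w_\pi(a/\ell')\,dM_\lambda(a).
\]
These intervals $I_j$ lie in $[1,\ell']$. Summing over the roads and using $D_{M_\lambda}(\ell',\pi)=0$ gives
\[
r(\pi p+\alpha)\le\sigma^2(\pi p+\alpha).
\]
Thus $\RNE\le\sigma^2$, while $\RANE\ge\lambda^*$. Letting $\eta\to0$ shows that $V=\lambda^*$, and part~1 follows from the upper bound.

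For part~2, let $1\le\lambda'<V$ and choose $\sigma^2<V/\lambda'$. Add one road of large capacity whose free-flow latency $A$ exceeds all the others. The ANE of demand $V$ is unaffected. Demand $V/\lambda'$ fits at $A$ and at no smaller latency, so its best NE costs $AV/\lambda'$. Let $A\to\infty$. \qed

\head{Proof of Theorem~\ref{thm:closed}.}
Condition~\eqref{eq:admissible} can be written as $\lambda F(\kappa)\le\lambda p+M_\lambda(\kappa)$. Note that $1\le\Lambda\le\Lambda_\infty\le1/F(1)\le1/p$. By~\eqref{eq:bounds}, whenever $\lambda p\le1$ we have
\begin{equation}\label{eq:log}
\lambda p+M_\lambda(\kappa)\ge1+\ln\kappa,\quad\text{with equality if }\kappa\le\lambda\text{ or }kp=0 .
\end{equation}
So $\Lambda$ is admissible, and it is the largest admissible number when $kp=0$. This proves the lower bound and part~1. If $\lambda>\Lambda_\infty$, then some $\kappa<\lambda$ has $\lambda F(\kappa)>1+\ln\kappa$. By~\eqref{eq:log}, $\lambda$ is not admissible, which proves the upper bound.

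For part~2, we may assume $\Lambda_\infty>1$. Let $1\le\lambda<\Lambda_\infty$. If $\kappa<\Lambda_\infty$, the definition of $\Lambda_\infty$ gives $\lambda F(\kappa)\le1+\ln\kappa$. If $\kappa\ge\Lambda_\infty$, then~\eqref{eq:bounds} gives $\lambda p+M_\lambda(\kappa)\ge\frac{kp}{2\lambda}(1-\lambda^2/\Lambda_\infty^2)$. This exceeds $\lambda$ for large $k$, because $p>0$. So $\lambda$ is admissible for all large $\Gamma$.

For part~3, the two conditions and Lemma~\ref{lma:equation}(3) give $\lambda p\le1$ and $M_\lambda(\kappa_0)=\lambda\alpha$. Since $M_\lambda$ is cumulative, $\lambda$ is admissible. Any $\lambda'>\lambda$ has $M_{\lambda'}(\kappa_0)\le\lambda\alpha<\lambda'\alpha$, so it is not admissible. \qed

\head{Proof of Theorem~\ref{thm:least}.}
The function $M_\lambda$ is cumulative, and by~\eqref{eq:log} it reaches $\lambda\alpha$ no later than $\kappa=e^{\lambda-1}$. So $\varphi_\lambda$ is a profile. The admissible numbers form the interval $[1,V_\Gamma(\varphi)]$. Hence $V_\Gamma(\varphi)\ge\lambda$ is equivalent to~\eqref{eq:admissible}, which is equivalent to $\varphi\le\varphi_\lambda$.

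The mean detour is $\varepsilon(\varphi_\lambda)=\int_1^\infty\big(1-(\lambda p+M_\lambda(\kappa))/\lambda\big)_+\,d\kappa$. By~\eqref{eq:log},
\[
\delta=\int_1^\lambda\Big(1-\frac{1+\ln\kappa}\lambda\Big)d\kappa\ \le\ \varepsilon(\varphi_\lambda)\ \le\ \int_1^{e^{\lambda-1}}\Big(1-\frac{1+\ln\kappa}\lambda\Big)d\kappa=e^\delta-1,
\]
with equality on the right when $kp=0$.

A profile of value at least $\lambda$ has mean detour at least $\varepsilon(\varphi_\lambda)$. So value $\lambda\le1/p$ is achievable with mean detour at most $\varepsilon$ if $\delta\le\ln(1+\varepsilon)$, and only if $\delta\le\varepsilon$. Since $\delta=\frac12(\lambda-1)^2+O((\lambda-1)^3)$, both thresholds are at $\lambda=1+\sqrt{2\varepsilon}+O(\varepsilon)$. This is below $1/p$ for small $\varepsilon$. Finally, the uniform profile has level $\kappa_0=1+\varepsilon/\alpha$ and value at most $\Lambda_\infty\le\kappa_0$. \qed

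\head{Proof of Theorem~\ref{thm:guarantee}.}
Scale time so that $a_1=1$. Put $s_i=\ln a_i$ and $c_i=J_i/((1+\theta_i)a_i)$, so that $Z=\sum_ic_i$. For $s,u\ge0$, define
\[
G(s)=\sum_{s_i\le s}c_ie^{s_i-s},\qquad Q(s,u)=G(s)+\sum_{s<s_i\le s+u}c_i .
\]
Suppose that demand $r$ has no ANE. At $\ell=e^s$, the numbers $q_i$ in Lemma~\ref{lma:fit}(2) are at least $c_i\min\{1,e^{s_i-s}\}$. So for each $s\ge0$ there is a $u=u(s)\ge0$ with $Q(s,u)<rF(e^u)$.

Start at $s=0$. As long as some $s_j$ exceeds $s+u(s)$, move from $s$ to the smallest such $s_j$. Consider one step, from $s$ to $s+t$ with $t>u$. No $s_i$ lies strictly between $s+u$ and $s+t$. Integrating $G$ term by term gives
\[
\int_s^{s+t}G\le(1-e^{-t})\,Q(s,u)\le(1-e^{-t})\,rF(e^t)\le(1-e^{-t})\,r\,\frac{1+t}\Lambda\le\frac{rc^*t}\Lambda .
\]
The walk stops at some $s\le\ln\Delta$ such that all $s_i\le s+u(s)$. Since $\sum_{s_i\le s}c_i=\int_0^sG+G(s)$, we obtain
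\[
Z=\int_0^sG+Q(s,u(s))<\frac{rc^*\ln\Delta}\Lambda+r .
\]
This proves the guarantee.

To see that $c^*$ is optimal, let $t$ attain the maximum that defines it. Take $\alpha=1$ and $\varphi(e^u)=\min\{1,(1+u)/(1+t)\}$, so that $\Lambda=1+t$. Take roads $i=0,\dots,n$ with $a_i=e^{ti}$, capacity $1$ and $\theta_i=\bar\theta_i=\eta$. Put $B=(1+\eta)/(1-e^{-t})$.

In an ANE of demand $r$, let $j$ be the last road with $a_j\le\eqDelay$, and write $\eqDelay=a_je^s$. Roads $0,\dots,j$ carry at most $\sum_{i\le j}J_i/\eqDelay\le Be^{-s}$. If $j=n$, this gives $r\le B$. Otherwise $s<t$, and all users of level below $e^{t-s}$ are on these roads. Then $r(1+t-s)/(1+t)\le Be^{-s}$. The function $e^s(1+t-s)$ is increasing on $[0,t]$, so again $r\le B$. Therefore
\[
\frac Z{\RANE}\ge\frac{n+1}B\ge\frac{c^*\ln\Delta}{(1+\eta)\Lambda}.
\]
Taking $\eta$ small and $n$ large rules out any constant below $c^*$.

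For the last claim, let $\sigma=\Delta^{1/n}$. Take roads $j=0,\dots,n$ with $a_j=\sigma^j$ and $\theta_j=\bar\theta_j=\eta$. Give them capacities $c_0=1$ and $c_j=1-1/\sigma$ for $j\ge1$. Then $\sum_{i\le j}J_i=(1+\eta)a_j$ for each $j$, so $\RNE\le1+\eta$. Theorem~\ref{thm:closed} gives $\RANE\le(1+\eta)\Lambda$. Finally, $Z\to1+\ln\Delta$ as $n\to\infty$, and we let $\eta\to0$. \qed

\head{Proof of Theorem~\ref{thm:real}.}
If $\alpha=1$, then $\theta_i$ plays no role. So in both cases we may assume $\theta_i=\bar\theta_i$. Let $c_i$ be the capacity of road $i$, put $s_i=\ln a_i$, and define $g(u)=(1+\theta)/(e^u+\theta)$. At latency $a_ie^u$ with $u\ge0$, road $i$ has room for flow at least $c_ig(u)$, with equality if $\theta_i=\theta$.

We have $\int_0^\infty g=\mu\ge1$. Also $g(u+t)\le g(u)g(t)$ for $u,t\ge0$, because this inequality is equivalent to $(e^u-1)(e^t-1)\ge0$. Integrating over $t$ gives
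\begin{equation}\label{eq:tail}
\mu\le\int_0^ug+\mu g(u).
\end{equation}

For the upper bound, scale flow so that $\RNE=1$. Take an ANE of demand $r$, and scale time so that $\eqDelay=1$. Put
\[
E=\sum_{a_i\le1}\frac{J_i}{1+\theta_ia_i},\qquad G(s)=\sum_{0<s_i\le s}c_ig(s-s_i).
\]
For $s\ge0$, demand $Ee^{-s}+G(s)$ fits at $e^s$. By Lemma~\ref{lma:fit}(1), $G(s)\le1-Ee^{-s}$, and in particular $E\le1$. Fix $\kappa=e^t$. Apply~\eqref{eq:tail} with $u=t-s_i$, multiply by $c_i$ and sum:
\[
\mu\sum_{0<s_i\le t}c_i\le\int_0^tG+\mu G(t)\le t-E(1-e^{-t})+\mu(1-Ee^{-t}).
\]
Every road has latency at least $1$ in the ANE, so the roads with $a_i\le1$ carry at most $E$. Hence
\[
rF(\kappa)\le E+\sum_{0<s_i\le t}c_i\le1+\frac t\mu+E\Big(1-\frac1\mu\Big)(1-e^{-t}).
\]
Since $E\le1$, the upper bound follows.

For the lower bound, fix $0<\tau<\frac12$. Take roads $j=-n,\dots,n$ with $a_j=e^{\tau j}$, $\theta_j=\theta$ and $c_j=\tau/\mu$. Because $g$ is decreasing, $\RNE\le(\tau/\mu)\sum_{i\ge0}g(i\tau)\le1+\tau$. Choose $n$ so large that $e^{\tau n}\ge\kmax$ and $\mu^{-1}\int_0^{n\tau}g\ge1-\tau$. For $1\le\kappa\le\kmax$, the numbers $q_j$ of Lemma~\ref{lma:fit}(2) at $\ell=1$ satisfy
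\[
\sum_{a_j\le\kappa}q_j\ge1-\tau+\frac{\ln\kappa-\tau}\mu\ge(1-2\tau)\Big(1+\frac{\ln\kappa}\mu\Big).
\]
Since $F$ is constant beyond $\kmax$, that lemma gives an ANE of demand $(1-2\tau)\min_{\kappa\ge1}(1+\mu^{-1}\ln\kappa)/F(\kappa)$. Letting $\tau\to0$ completes the proof. \qed

\end{document}
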